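\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,float,amsmath,amssymb,amsthm}
\floatstyle{boxed}
\restylefloat{figure}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.\;}}

\title{Near-Optimal Anarchy in Scheduling Without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization on $n$ selfish unrelated machines in the model of [Koutsoupias 2014]: there are no payments, and a machine runs each of her tasks for at least the time she declared. For many tasks, the best Price of Anarchy known is $n+\eps$, for pure equilibria [Giannakopoulos, Koutsoupias and Kyropoulou 2016]. We reduce it to $1+\eps$. For all $n\geq2$, any number of tasks and every $\eps>0$, we give an anonymous randomized algorithm that always has a pure Nash equilibrium, and under which every coarse correlated equilibrium of the complete-information game has expected makespan at most $1+\eps$ times the optimum. The $\eps$ cannot be removed. The algorithm reads messages from the low-order digits of the declarations and uses an integer game. For positive times and declarations, we also give a simpler, non-anonymous algorithm with no integer game and Price of Anarchy $2+\eps$. Finally, we show that with $\lfloor\sqrt n\rfloor$ tasks every truthful mechanism has approximation ratio above $n+1-2\sqrt n$. This improves the lower bound of $(n+1)/2$ for large $n$ and matches the upper bound of $n$ up to lower-order terms.
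\end{abstract}

\section{Introduction}
A set of tasks has to be divided among unrelated machines so that the last one finishes as early as possible. The scheduler does not know the execution times and must ask the machines, each of which wants to work as little as she can. No money may change hands. Following Koutsoupias~\cite{K14}, we give the scheduler just one tool: a machine that receives a task spends on it the larger of her true and her declared time. We ask how good the equilibria of an allocation algorithm can be in this setting.

Scheduling has been a test case for algorithmic mechanism design since the work of Nisan and Ronen~\cite{NR01}. In their model payments are available and declarations do not bind, and the limits of truthfulness are now understood. The optimal approximation ratio for $n$ machines is $n$ for deterministic mechanisms~\cite{NR01,CKK23}. For mechanisms that are truthful in expectation it is $(n+1)/2$ when $n\geq3$ (see \cite{ACK26,Li26} and the references there). One can give up truthfulness and judge a mechanism by its worst equilibrium, that is, by its \emph{Price of Anarchy} (PoA)~\cite{KP99}. For deterministic mechanisms in that model this brings no gain: those that always have a pure equilibrium have pure PoA at least $n$~\cite{FGL}.

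Procaccia and Tennenholtz~\cite{PT09} proposed approximation as a substitute for payments. For machines bound by their declarations, Koutsoupias~\cite{K14} showed that the best truthful ratio for a single task is $(n+1)/2$. Kyropoulou and Ventre~\cite{KV25} later studied the stronger requirement of obvious strategyproofness in the same setting.

The work closest to ours is that of Giannakopoulos, Koutsoupias and Kyropoulou~\cite{GKK}. They gave a non-truthful algorithm with pure PoA $1+\eps$ for one task, and obtained $n+\eps$ for many tasks by running it on each task separately. They proved that task-independent algorithms have PoA $\Omega(\sqrt n)$, and $\Omega(n)$ if they are also anonymous, and they asked what can be achieved outside these classes. They also gave a truthful $n$-approximation for many tasks. To our knowledge these bounds have not been improved.

\paragraph{Our Results}
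We answer the question of~\cite{GKK}. Our main result (Theorem~\ref{th:main}) is an anonymous randomized algorithm with PoA at most $1+\eps$ for any $n\geq2$ and any number of tasks. A pure equilibrium always exists, and the bound covers mixed, correlated and coarse correlated equilibria as well. The algorithm computes optimal schedules; for $n\geq3$, a polynomial-time version has PoA $2+\eps$. Among algorithms that always have a pure equilibrium, a PoA of exactly $1$ is impossible, and a bounded PoA requires randomization (Theorem~\ref{th:exact}). In Section~\ref{sec:truthful} we raise the truthful lower bound for many tasks to $n+1-2\sqrt n$. Insisting on truthfulness therefore costs a factor of $(1-o(1))n$.

As in~\cite{GKK}, equilibria are those of the complete-information game, so an equilibrium declaration may depend on the times of all machines. Our main algorithm also reads messages from the low-order digits of the declarations, and it settles some disputes by a game in which the smallest integer loses. Such games are open to a well-known criticism~\cite{J92}. We therefore begin with a simple algorithm that needs no integer game (Theorem~\ref{th:warm}). For positive times and declarations its PoA is already $2+\eps$, and truth-telling is strictly dominant for all machines but one. We leave open whether the guarantee of Theorem~\ref{th:main} can be reached without an integer game.

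\paragraph{Techniques}
The main algorithm follows the pattern of Maskin's canonical mechanism~\cite{M99}: agreement is carried out, a lone dissenter chooses from a menu, and other profiles lead to an integer game. Rewarding dissent through small lotteries comes from virtual implementation~\cite{Mat88,AS91}, and binding declarations play a role similar to evidence in~\cite{KT12}. The special difficulty of two players is familiar from~\cite{MR90,DS91}. From~\cite{GKK} we take the idea that a machine who should not get a task declares a huge time for it and receives it with inversely proportional probability. What has to be overcome here is that a machine's only message is a row of binding times, that these range over a continuum, and that even a tiny probability on a slow machine can ruin the makespan. The simple algorithm borrows cost equalization from the LP mechanism of~\cite{GKK} and uses a variant of the proportional mechanism of~\cite{K14}.

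\section{Model and Notation}
There are $n\geq2$ machines and $m\geq1$ tasks. Machine $i$ needs time $t_{ij}\geq0$ for task $j$, and she declares a row $b_i\in\R^m_{\geq0}$. For a row $y$ and a set $Y$ of tasks, write $y(Y)=\sum_{j\in Y}y_j$ and $|y|=\sum_jy_j$. The coordinatewise maximum is denoted by $\vee$, and $z^+=\max\{z,0\}$. A \emph{schedule} is a partition $X=(X_1,\dots,X_n)$ of the tasks, and $\OPT(t)=\min_X\max_it_i(X_i)$.

An \emph{algorithm} maps the profile $b$ of declarations to a random schedule $A$. The cost of machine $i$ and the makespan are
\[
C_i(b)=\E\big[(b_i\vee t_i)(A_i)\big],\qquad \M(b)=\E\Big[\max_i\,(b_i\vee t_i)(A_i)\Big].
\]
Note that $\M(b)\leq\sum_iC_i(b)$. The algorithm is \emph{anonymous} if permuting the declarations permutes the output distribution in the same way. It is a \emph{truthful mechanism} if $C_i(t_i,b_{-i})\leq C_i(b)$ always holds. Its approximation ratio is then the least $\rho$ with $\M(t)\leq\rho\,\OPT(t)$ for all $t$.

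A distribution $\mu$ over profiles is a \emph{coarse correlated equilibrium} (CCE) if
\[
\E_{b\sim\mu}[C_i(b)]\leq\E_{b\sim\mu}[C_i(d,b_{-i})]\qquad\text{for every machine $i$ and row $d$.}
\]
Both sides are finite, since $C_i(d,b_{-i})\leq|d\vee t_i|$. Pure Nash, mixed Nash and correlated equilibria are special cases. The PoA is the least $\alpha$ such that $\E_\mu[\M(b)]\leq\alpha\,\OPT(t)$ for all $t$ and all CCE $\mu$. For the \emph{pure} PoA, only pure Nash equilibria are considered.

\section{Price of Anarchy}

\subsection{Warm Up: Letting One Machine Choose}
In this subsection only, true times and declarations are positive. We let machine~$1$ choose the schedule, and we make her expected load at least as large as that of any other machine. She then has an interest in a small makespan. The algorithm $\mathcal D_\delta$ is given in Figure~\ref{fig:warm}. The probability $q$ is chosen so that
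\begin{equation}\label{eq:q}
(1-q)T\leq L+qR\leq\max\{L,T\}.
\end{equation}

\begin{figure}[ht]
Round each $b_{1j}$ down to a \emph{grid point} $(1+\delta)^{e_j/n}$ with $e_j\in\mathbb Z$, and call the resulting profile $\bar b$. Let $X$ assign task $j$ to the machine $X(j)\equiv e_j\pmod n$. Put
\[
L=\bar b_1(X_1),\qquad R=|\bar b_1|-L,\qquad T=\max_{i\geq2}b_i(X_i),\qquad q=\frac{(T-L)^+}{T+R},
\]
with $q=0$ if $X_1$ contains all tasks.
\begin{itemize}
\item \emph{Main branch} (probability $1-\gamma$). With probability $q$ give all tasks to machine~$1$. Otherwise use $X$.
\item \emph{Proportional branch} (probability $\gamma$). Allocate each task $j$ with probabilities proportional to the weights $1/(n\bar b_{1j}),1/b_{2j},\dots,1/b_{nj}$.
\end{itemize}
\caption{Algorithm $\mathcal D_\delta$, where $0<\delta\leq1$ and $\gamma=\delta/n^3$.}
\label{fig:warm}
\end{figure}

\begin{theorem}\label{th:warm}
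For positive times and declarations, $\mathcal D_\delta$ always has a pure Nash equilibrium, and its Price of Anarchy is at most $2+18\delta$.
\end{theorem}

The proof rests on three claims.

\begin{claim}\label{cl:dominant}
Truth-telling is strictly dominant for every machine $i\geq2$.
\end{claim}
\begin{proof}
Consider the main branch. If $X_i$ is empty, her cost is zero whatever she declares. Otherwise, replacing $b_i$ by $b_i\vee t_i$ keeps her running times and does not decrease $q$. For $b_i\geq t_i$, put $\ell=b_i(X_i)$, and let $T_0$ be the largest declared load among the machines other than $1$ and $i$ (zero if there are none). Her cost is
\[
(1-q)\ell=\min\Big\{\ell,\ \frac{(L+R)\ell}{T_0+R},\ \frac{(L+R)\ell}{\ell+R}\Big\},
\]
which is nondecreasing in $\ell$. So $t_i$ is optimal in this branch.

In the proportional branch, task $j$ costs her $\max\{b_{ij},t_{ij}\}/(1+\sigma b_{ij})$, where $\sigma>0$ is the total weight of the others. This has its unique minimum at $b_{ij}=t_{ij}$.
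\end{proof}

\begin{claim}\label{cl:planner}
Suppose that machines $2,\dots,n$ are truthful. Then $\M(b)\leq(2+3\delta)C_1(b)$ for every $b_1$, and $C_1(b)\leq(1+\delta)^2\OPT(t)$ for some $b_1$.
\end{claim}
\begin{proof}
Let $c$ and $c'$ be the costs of machine~$1$ in the two branches, so that $C_1=(1-\gamma)c+\gamma c'$. Let $L'\geq L$ and $R'\geq R$ be her actual running times on $X_1$ and on its complement. Then $c=L'+qR'$. By \eqref{eq:q}, the makespan of the main branch is
\[
q(L'+R')+(1-q)\max\{L',T\}\leq c+(1-q)T\leq2c.
\]
Every schedule has total work at least $S=\sum_j\min_i\bar b_{ij}$, so $S\leq2nc$. In the proportional branch, task $j$ costs each machine $i\geq2$ the reciprocal $h_j$ of the total weight, and $h_j\leq n\min_i\bar b_{ij}$. Hence
\[
\M(b)\leq2(1-\gamma)c+\gamma(c'+n^2S)\leq2C_1+2\delta c\leq(2+3\delta)C_1,
\]
where the last step uses $\gamma\leq1/8$.

Each interval $[t_{1j},(1+\delta)t_{1j})$ contains $n$ consecutive grid points. So machine~$1$ can declare grid points in these intervals that make $X$ an optimal schedule. Then $c\leq(1+\delta)\OPT(t)$ by \eqref{eq:q}, and $c'=\sum_jh_j/n\leq S\leq n(1+\delta)\OPT(t)$. As $\gamma n\leq\delta$, the second statement follows.
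\end{proof}

\begin{claim}\label{cl:br}
Machine $1$ has a best response when the others are truthful.
\end{claim}
\begin{proof}
Rounding $b_1$ down changes no probability and increases no running time, so we consider rows of grid points. Put $U=\sum_{j\notin X_1}(t_{1j}-b_{1j})^+$ and $\sigma_j=\sum_{i\geq2}1/t_{ij}$. Then
\[
c=L'+(T-L)^+\,\frac{R+U}{R+T},\qquad c'=\sum_j\frac{\max\{b_{1j},t_{1j}\}}{1+n\sigma_jb_{1j}},
\]
where the second term of $c$ is absent if $X_1$ contains all tasks. Multiplying entries by integer powers of $1+\delta$ preserves $X$ and $T$. We make three such changes, none of which increases $c$ or $c'$.

First, raise each entry below $t_{1j}/(1+\delta)$ into $[t_{1j}/(1+\delta),t_{1j})$. Her running times stay the same and her allocation probabilities do not increase.

Second, if $U>T$, raise above $t_{1j}$ each entry outside $X_1$ with $t_{1j}-b_{1j}\geq t_{X(j),j}/n$. Since $\sigma_jt_{X(j),j}\geq1$, its term in $c'$ was at least $1/(n\sigma_j)$, and it is now below that value. Afterwards $U\leq\sum_{j\notin X_1}t_{X(j),j}/n\leq T$. So the fraction in $c$ has dropped from above $1$ to at most $1$.

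Third, lower each entry outside $X_1$ that is at least $(1+\delta)t_{1j}$ into $[t_{1j},(1+\delta)t_{1j})$. This preserves $U$ and does not increase $c'$. It does not increase $c$ either, because for $U\leq T$ the fraction is nondecreasing in $R$.

All entries are now bounded away from zero, and those outside $X_1$ are bounded above. For $j\in X_1$ we have $C_1\geq(1-\gamma)b_{1j}$, so these entries are also bounded in any row that does as well as the row of Claim~\ref{cl:planner}. Only finitely many rows remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:warm}]
Claims~\ref{cl:dominant} and~\ref{cl:br} give a pure equilibrium. In a CCE, a strictly dominant strategy is played almost surely. Claim~\ref{cl:planner} and the equilibrium condition of machine~$1$ then give
$\E[\M]\leq(2+3\delta)(1+\delta)^2\OPT(t)\leq(2+18\delta)\OPT(t)$.
\end{proof}

\subsection{The General Algorithm}\label{sec:general}
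Algorithm $\mathcal D_\delta$ loses a factor of $2$ because machine~$1$ is charged even when she ought to be idle. We now let all machines announce the schedule together. From here on, times and declarations may be zero.

\begin{theorem}\label{th:main}
For every $\eps>0$, $n\geq2$ and $m\geq1$ there is an anonymous randomized algorithm without payments such that, for every $t\in\R_{\geq0}^{n\times m}$, a pure Nash equilibrium exists and every coarse correlated equilibrium has expected makespan at most $(1+\eps)\OPT(t)$.

For $n\geq3$ and fixed $\eps$, the same holds with $2+\eps$ in place of $1+\eps$ for an algorithm whose allocation probabilities are computable in polynomial time on rational declarations.
\end{theorem}

We set up the ingredients for all $n\geq2$ and finish the proof here for $n\geq3$. Two machines need additional rules, which are given in Appendix~\ref{app:two}.

Fix a rational $0<\delta\leq\min\{\eps/15,1/100\}$, and let $\lambda=1+\delta$ and $G=\{\lambda^e:e\in\mathbb Z\}$. Fix also a deterministic scheduling procedure $F$ with approximation ratio $\rho$. We may assume that $F$ places each task at time zero whenever its column contains a zero.

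\paragraph{Plans}
A \emph{plan} is an $n\times m$ matrix $s$ with entries in $G\cup\{0\}$ in which some column has no zero. It represents an estimate of $t$ from below. We call its row indices \emph{roles}. A task is \emph{active} if its column has no zero. Let $X=F(s)$, and let $T>0$ be the makespan of $X$ under $s$. Role $r$ \emph{owns} the tasks in $X_r$. Define
\[
\tau=\frac{\delta}{nm}\min_{r,\ j\text{ active}}s_{rj}\leq\frac{\delta T}{nm},\qquad
H=\min\Big\{h\in G: h\geq\frac8\delta\sum_{r,j}s_{rj}\Big\}.
\]
Let $N=N(s,r)\geq2$ be the integer whose binary expansion is a $1$ followed by a description of the pair $(s,r)$, with the entries of $s$ written as fractions. The \emph{code row} $\beta_r$ of role $r$ is
\[
\beta_{rj}=\begin{cases}(1+\delta/N)\,s_{rj},&j\in X_r,\\ (1+\delta/N)\,H,&j\notin X_r.\end{cases}
\]
Code rows are rational, and they are positive on the active tasks. Since $1<1+\delta/N<\lambda$, any positive entry determines $N$, and hence the plan and the role.

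A profile is an \emph{agreement} if it consists of the $n$ code rows of one plan, in any order. In that case we will run the \emph{plan's lottery}. It gives each inactive task to its owner. Independently for each active task $j$, it gives $j$ to each non-owner $r$ with probability $p_{rj}=\tau/\beta_{rj}$, and to the owner $r$ with the remaining probability $p_{rj}\in(0,1)$.

\paragraph{Offers}
Let $V:\R^m_{\geq0}\to\R_{\geq0}$ be continuous. An \emph{offer} for $V$ maps each nonzero row $d$ to allocation probabilities $x(d)\in[0,1)^m$ such that
\begin{equation}\label{eq:offer}
x(d)\cdot d=V(d)\qquad\text{and}\qquad x(d)\cdot(d\vee y)\geq V(y)\quad\text{for all }y\in\R^m_{\geq0}.
\end{equation}
Thus a machine with true times $y$ who is served by the offer cannot bring her cost below $V(y)$. For role $r$ of plan $s$, define
\[
V_{s,r}(y)=\sum_{j\text{ active}}w_{rj}\min\{y_j,u_{rj}\},\qquad
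(w_{rj},u_{rj})=\begin{cases}(p_{rj},\ \lambda^2s_{rj}),&j\in X_r,\\(\tau/s_{rj},\ s_{rj}),&j\notin X_r.\end{cases}
\]
Its offer gives no inactive task. It gives an active task $j$ with probability $w_{rj}$ if $d_j\leq u_{rj}$, and with probability $w_{rj}u_{rj}/d_j$ otherwise. Conditions \eqref{eq:offer} hold term by term. Note also that
\begin{equation}\label{eq:cap}
V_{s,r}(y)\leq\lambda^2T+m\tau\leq(1+4\delta)T\leq\delta H/4.
\end{equation}

\paragraph{Tags}
The \emph{tag} of a row is the denominator of its first entry in lowest terms, or $0$ if that entry is irrational. For the analysis we fix, for each machine $i$, a sequence of \emph{challenges} $d_i^1,d_i^2,\dots$. These are positive rational rows $d_i^\nu\geq t_i$ that are not code rows, converge to $t_i$, and have tags tending to infinity. They exist because the numbers $\lambda^e(1+\delta/N)$ form a nowhere dense set, while every open interval contains fractions with arbitrarily large denominators.

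\paragraph{The Algorithm for $n\geq3$}
Machine $i$ is \emph{pinned} to $(s,r)$ if the other $n-1$ machines declare the code rows of the $n-1$ roles of $s$ other than $r$. This depends only on $b_{-i}$. Her \emph{floor} $f_i(b_{-i})$ is $V_{s,r}(t_i)$ if she is pinned to $(s,r)$, and $0$ if she is not pinned.

Suppose that two machines $i$ and $k$ are pinned. The row of a third machine shows that the plan is the same for both. All $n$ rows are then code rows of this plan, and only $b_i$ and $b_k$ can coincide. If they differ, the profile is an agreement. If they coincide, we call $i$ and $k$ \emph{twins}; they are pinned to the same role, and nobody else is pinned. The rules in Figure~\ref{fig:main} therefore cover every profile. They make no use of the names of the machines.

\begin{figure}[ht]
Apply the first rule that fits.
\begin{enumerate}
\item[0.] If every task has a zero declaration, give each task to a uniformly random machine that declares zero for it.
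\item[1.] If the profile is an agreement, run the plan's lottery.
\item[2.] If there are twins, give all tasks to one of them, chosen by a fair coin.
\item[3.] If exactly one machine is pinned, say to $(s,r)$, serve her by the offer for $V_{s,r}$. Give each remaining task to a uniformly random other machine.
\item[4.] If nobody is pinned, give all tasks to a uniformly random machine of smallest tag.
\end{enumerate}
\caption{Algorithm $\mathcal A_\delta$ for $n\geq3$ machines.}
\label{fig:main}
\end{figure}

Our first claim reduces coarse correlated equilibria to pure ones. It applies to any algorithm and any choice of floors.

\begin{claim}\label{cl:tight}
Suppose that for every machine $i$ and every profile $b$,
\begin{equation}\label{eq:floor}
C_i(b)\geq f_i(b_{-i})\qquad\text{and}\qquad\lim_{\nu\to\infty}C_i(d_i^\nu,b_{-i})=f_i(b_{-i}).
\end{equation}
Call $b$ \emph{tight} if $C_i(b)=f_i(b_{-i})$ for all $i$. Then every tight profile is a pure Nash equilibrium, and every CCE is concentrated on tight profiles.
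\end{claim}
\begin{proof}
A deviation does not change the deviator's floor, which gives the first statement. The costs $C_i(d_i^\nu,b_{-i})$ are bounded by $\sup_\nu|d_i^\nu|<\infty$. So for a CCE $\mu$, bounded convergence gives
\[
\E_\mu[C_i(b)]\leq\lim_{\nu\to\infty}\E_\mu[C_i(d_i^\nu,b_{-i})]=\E_\mu[f_i(b_{-i})].
\]
As $C_i\geq f_i$ everywhere, equality holds almost surely.
\end{proof}

If $\OPT(t)>0$, the \emph{true plan} is the plan with $s_{ij}=0$ where $t_{ij}=0$, and $\lambda s_{ij}\leq t_{ij}<\lambda^2s_{ij}$ elsewhere. The next claim holds for all $n\geq2$.

\begin{claim}\label{cl:agree}
Let $b$ be an agreement on $s$, with the machines numbered by their roles, and run the plan's lottery. Then $C_r(b)\geq V_{s,r}(t_r)$ for all $r$. If equality holds for all $r$, then $\M(b)\leq(1+4\delta)\rho\,\OPT(t)$. Equality does hold for all $r$ if $s$ is the true plan.
\end{claim}
\begin{proof}
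We compare the contributions of each task to $C_r(b)$ and to $V_{s,r}(t_r)$. Inactive tasks outside $X_r$ contribute to neither. For the other tasks we have:
\[
\begin{array}{l|c|c|c}
 & C_r(b) & V_{s,r}(t_r) & \text{equal if and only if}\\ \hline
j\in X_r\text{ inactive} & t_{rj} & 0 & t_{rj}=0\\
j\in X_r\text{ active} & p_{rj}\max\{\beta_{rj},t_{rj}\} & p_{rj}\min\{t_{rj},\lambda^2s_{rj}\} & \beta_{rj}\leq t_{rj}\leq\lambda^2s_{rj}\\
j\notin X_r\text{ active} & \tau\max\{1,t_{rj}/\beta_{rj}\} & \tau\min\{1,t_{rj}/s_{rj}\} & s_{rj}\leq t_{rj}\leq\beta_{rj}
\end{array}
\]
In each line the first contribution is at least the second. The true plan meets all three conditions, because $\beta_{rj}\leq\lambda s_{rj}$ on owned tasks and $\beta_{rj}\geq H\geq\lambda^2s_{rj}$ on the others.

Suppose that the conditions hold for all $r$. Each machine spends at most $\lambda^2T$ on tasks that she owns. The expected total time that machines spend on tasks they do not own is at most $nm\tau\leq\delta T$. Hence $\M(b)\leq(1+4\delta)T$. Moreover $s\leq t$ on the active columns, and the inactive columns do not affect $\OPT(s)$. So $T\leq\rho\,\OPT(s)\leq\rho\,\OPT(t)$.
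\end{proof}

\begin{claim}\label{cl:rules}
For $n\geq3$, algorithm $\mathcal A_\delta$ satisfies \eqref{eq:floor}, and every tight profile is an agreement or has makespan zero.
\end{claim}
\begin{proof}
We begin with the limit. Let machine $i$ declare $d_i^\nu$. This is not a code row, so no other machine is pinned. If $i$ is pinned to $(s,r)$, then no active task has a zero declaration and Rule~3 applies. Since $d_i^\nu\geq t_i$, her cost is $V_{s,r}(d_i^\nu)$, which tends to $V_{s,r}(t_i)$. If $i$ is not pinned, then Rule~0 or Rule~4 applies. Rule~0 gives her nothing, because her row is positive. Rule~4 gives her nothing once her tag exceeds the others.

For the inequality we go through the rules. It is trivial for machines that are not pinned.

\emph{Rule 0.} If $i$ is pinned to $(s,r)$, the others declare positive times on the set $J$ of active tasks. She therefore receives all of $J$, and $C_i\geq t_i(J)$. As all $w_{rj}<1$, her floor is zero or is strictly below $t_i(J)$. So in a tight profile all costs are zero, and the makespan is zero.

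\emph{Rule 1.} The inequality is part of Claim~\ref{cl:agree}.

\emph{Rule 2.} Let twin $i$ declare role $r'$ and be pinned to role $r\neq r'$. Her cost is $|b_i\vee t_i|/2>0$. If $r'$ does not own all tasks, this is at least $H/2$, which exceeds her floor by \eqref{eq:cap}. Otherwise $r$ owns no task. Her floor is then at most $\delta|t_i|$, again strictly below her cost. The profile is not tight.

\emph{Rule 3.} The pinned machine satisfies the inequality by \eqref{eq:offer}. Every other machine has a nonzero row and receives each task with positive probability. Her cost is positive and her floor is zero, so the profile is not tight.

\emph{Rule 4.} All floors are zero, so a tight profile has makespan zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} for $n\geq3$]
By Claims~\ref{cl:tight}--\ref{cl:rules}, every CCE has expected makespan at most $(1+4\delta)\rho\,\OPT(t)$. If $\OPT(t)>0$, the agreement in which each machine $i$ takes role $i$ of the true plan is tight, and hence a pure equilibrium. If $\OPT(t)=0$, the truthful profile falls under Rule~0 and gives every machine cost zero, so it is a pure equilibrium.

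An optimal $F$ proves the first statement. For the second, let $F$ be the deterministic polynomial-time $2$-approximation of Lenstra, Shmoys and Tardos~\cite{LST90}. To recognize a code row, read $N$ from a positive entry, parse $(s,r)$, run $F$ and recompute $\beta_r$. For fixed $\delta$ this takes polynomial time, and so does the evaluation of each rule.
\end{proof}

Both the $\eps$ and the randomization in Theorem~\ref{th:main} are needed. This follows from a monotonicity argument in the spirit of~\cite{M99} and \cite[Lemma~1]{FGL}.

\begin{theorem}\label{th:exact}
Fix $n\geq2$ and $m\geq1$, and consider an algorithm that has a pure Nash equilibrium on every instance. Its pure Price of Anarchy is greater than $1$. If the algorithm is deterministic, its pure Price of Anarchy is unbounded.
\end{theorem}
\begin{proof}
Suppose that the pure PoA is $\alpha<\infty$, and that $\alpha=1$ or the algorithm is deterministic. Let every task take time $1/m$ on machine~$1$ and time $\alpha+1$ on the others. The optimum is $1$, so an equilibrium $b$ gives all tasks to machine~$1$ with probability $1$.

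Now lower all true times of machine~$2$ to $1/(2\alpha m)$. Her cost at $b$ is still zero, and the cost functions of the others are unchanged. Thus $b$ remains an equilibrium. Its makespan is at least $1$, while the optimum is at most $1/(2\alpha)$, a contradiction.
\end{proof}

\section{Truthful Mechanisms}\label{sec:truthful}
The optimal truthful ratio for many tasks was known to lie between $(n+1)/2$~\cite{K14} and $n$~\cite{GKK}. We show that the upper bound has the right leading constant. The starting point is the idea behind the single-task bound of~\cite{K14}, which is the case $k=1$ below: a slow machine must bear at least the cost that she would bear if she were fast. With $k$ tasks this cost is about $k/(k+1)$. We place the slow machines on widely separated scales, so that the mechanism cannot hide their costs by running them in parallel.

\begin{theorem}\label{th:truthful}
For $1\leq k<n$, every truthful randomized mechanism without payments for $n$ machines and $k$ tasks has approximation ratio at least
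\[
1+\frac{k(n-k)}{k+1}.
\]
For $k=\lfloor\sqrt n\rfloor$ this is greater than $n+1-2\sqrt n$.
\end{theorem}
\begin{proof}
Let the ratio be $\rho<\infty$. Renaming the machines uniformly at random preserves truthfulness and the guarantee, so we may assume anonymity. Fix a large $K$. In instance $t$, machines $1,\dots,k$ need time $1$ for every task. For $1\leq\ell\leq n-k$, the \emph{slow} machine $k+\ell$ needs time $K^\ell$ for every task. Then $\OPT(t)=1$.

Fix a slow machine $i$, and let $t'$ be the instance in which her times are changed to $1$. Again $\OPT(t')=1$, so under $t'$ the probability that one of the remaining slow machines gets a task is at most $\rho/K$. By anonymity, each of the $k+1$ fast machines has cost at least
\[
c_K=\frac{k}{k+1}\Big(1-\frac\rho K\Big).
\]
If machine $i$ has true row $t'_i$ and declares $t_i$, her cost equals her truthful cost in instance $t$. By truthfulness, that cost is at least $c_K$.

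Now run the mechanism on $t$. Let $Z_\ell\leq kK^\ell$ be the load of machine $k+\ell$, so that $\E[Z_\ell]\geq c_K$. Let $E_\ell$ be the event that she is the slowest machine to get a task. A slower machine gets a task with probability at most $\rho/K^{\ell+1}$. Therefore
\[
\E[Z_\ell\mathbf 1_{E_\ell}]\geq c_K-kK^\ell\cdot\frac{\rho}{K^{\ell+1}}=c_K-\frac{k\rho}K.
\]
The event $E_0$ that no slow machine gets a task has probability at least $1-\rho/K$, and the makespan is always at least $1$. Since $E_0,\dots,E_{n-k}$ are disjoint,
\[
\rho\geq\M(t)\geq1-\frac\rho K+(n-k)\Big(c_K-\frac{k\rho}K\Big).
\]
Letting $K\to\infty$ proves the bound. It equals $n+1-k-\frac{n-k}{k+1}$, and for $k=\lfloor\sqrt n\rfloor$ we have $k\leq\sqrt n$ and $\frac{n-k}{k+1}<\sqrt n$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{th:main} for Two Machines}\label{app:two}
When two machines disagree, either may be the deviator, so a single allocation has to respect both floors. We obtain the slack for this by accepting only plans that are clearly better than giving everything to one machine. Other instances are handled by two new kinds of declaration. We keep the definitions of Section~\ref{sec:general} and take $F$ to be optimal.

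We need three more facts about offers, each immediate from \eqref{eq:offer}.
\begin{enumerate}
\item[(i)] For $0<\kappa<1$, the function $\kappa\,y(Y)$ has an offer: give the set $Y$ with probability $\kappa$.
\item[(ii)] Let $\varphi\geq0$ be continuous and nondecreasing, with $\varphi(W)/W$ nonincreasing and below $1$ for $W>0$. Then $\varphi(|y|)$ has an offer: give all tasks with probability $\varphi(|d|)/|d|$.
\item[(iii)] The minimum of finitely many functions with offers has an offer: use that of a function which is smallest at $d$.
\end{enumerate}

Put $\theta=9\delta$ and $\kappa=\delta/(1-\theta)\leq2\delta$. A plan is \emph{balanced} if $|s_r|\geq(1+7\delta)T$ for both roles. Neither role of such a plan owns all tasks, so both code rows have total at least $H$. A row $a$ is \emph{committed} if it is of one of the following three kinds. Each comes with a function $V_a$ for the other machine.
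\begin{itemize}
\item A \emph{proposal} is a code row of a balanced plan $s$. With $r$ denoting the other role,
\[V_a(y)=\min\{V_{s,r}(y),\ (1-2\delta)|y|\}.\]
\item A \emph{volunteer row} has total $B=|a|\in\sqrt2\,G$. Call a set $Y$ of tasks \emph{large} if $a(Y)\geq\theta B$, and let
\[V_a(y)=\min\Big\{\delta B,\ \min_{Y\text{ large}}\kappa\,y(Y)\Big\}.\]
\item An \emph{idle row} is positive and has total $D=|a|\in\sqrt3\,G$. Let $V_a(y)=\varphi_D(|y|)$, where
\[\varphi_D(W)=\min\Big\{\frac{\delta D}4,\ \inf_{B\in\sqrt2G,\ B<D}\Big(1-\frac{\delta B}D\Big)\max\{B,W\}\Big\}.\]
\end{itemize}
The three kinds are disjoint, since code rows and the elements of $G$ are rational. Each $V_a$ has an offer by (i)--(iii). For a volunteer row, use that the set of all tasks is large and apply (ii) to $\min\{\delta B,\kappa W\}$. For an idle row, $\varphi_D$ is an infimum of $1$-Lipschitz functions that have the two monotonicity properties in (ii), and $\varphi_D(W)<W$ for $W>0$.

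As a function of $B$, the expression $(1-\delta B/D)\max\{B,W\}$ strictly decreases on $(0,W]$ and strictly increases on $[W,D]$. Hence
\begin{equation}\label{eq:near}
\text{if $0<W<D/2$, the infimum is attained, and only at points $B\in[W/\lambda,\lambda W]$.}
\end{equation}

The floor of machine $i$ is $V_a(t_i)$ if the other machine declares a committed row $a$, and $0$ otherwise. The algorithm, which is again anonymous, is given in Figure~\ref{fig:two}. Its Rule~2 adapts the single-task rule of~\cite{GKK} to the bundle of all tasks.

\begin{figure}[ht]
Apply the first rule that fits.
\begin{enumerate}
\item[0.] If every task has a zero declaration, proceed as in Rule~0 of Figure~\ref{fig:main}.
\item[1.] If the profile is an agreement on a balanced plan, run the plan's lottery.
\item[2.] If both rows are committed, give all tasks to one machine. If $|b_1|=|b_2|$, toss a fair coin. If $|b_i|<|b_k|$, let $B$ be the largest element of $\sqrt2\,G$ with $B\leq|b_i|$; choose $k$ with probability $\delta B/|b_k|$, and $i$ otherwise.
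\item[3.] If exactly one machine declares a committed row $a$, serve the other by the offer for $V_a$. The committed machine gets the remaining tasks.
\item[4.] Otherwise give all tasks to a uniformly random machine of smallest tag.
\end{enumerate}
\caption{Algorithm $\mathcal A^{(2)}_\delta$ for two machines.}
\label{fig:two}
\end{figure}

\begin{claim}\label{cl:rules2}
Algorithm $\mathcal A^{(2)}_\delta$ satisfies \eqref{eq:floor}. Every tight profile has makespan zero, or is an agreement on a balanced plan, or consists of a volunteer row and an idle row of larger total.
\end{claim}
\begin{proof}
Challenges are positive and are not committed. Against a committed row $a$, the challenge $d_i^\nu$ leads to Rule~3 and costs $V_a(d_i^\nu)$, which tends to $V_a(t_i)$. Against any other row it leads to Rule~0 or Rule~4, and it costs zero for large $\nu$. This proves the limit. We now check the inequality.

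\emph{Rule 0.} If machine $i$ faces a committed row $a$, she receives the whole set $P$ of tasks on which $a$ is positive. For a proposal, $P$ contains the active tasks. For a volunteer row, $P$ is large. For an idle row, $P$ contains all tasks. In each case $V_a(t_i)$ is zero or is strictly below $t_i(P)\leq C_i$. So the inequality holds, and a tight profile has makespan zero.

\emph{Rule 1.} By Claim~\ref{cl:agree}, the machine in role $r$ has cost at least $V_{s,r}$ at her true times. This is at least her floor.

\emph{Rule 2.} The definitions and \eqref{eq:cap} give
\begin{align*}
V_a(y)&\leq\delta|a| &&\text{for every committed row $a$,}\\
V_a(y)&\leq\delta|a|/4 &&\text{unless $a$ is a volunteer row,}\\
V_a(y)&\leq(1-2\delta)|y| &&\text{unless $a$ is an idle row.}
\end{align*}
If the totals are equal, each cost is at least $|b_1|/2$ and strictly exceeds the floor. So let $|b_i|<|b_k|$. Machine $k$ has cost at least $\delta B$. If $b_i$ is a volunteer row, then $B=|b_i|$ and this is at least her floor. Otherwise it strictly exceeds her floor, because $B>|b_i|/\lambda$. Machine $i$ has cost
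\[
\Big(1-\frac{\delta B}{|b_k|}\Big)|b_i\vee t_i|\geq\Big(1-\frac{\delta B}{|b_k|}\Big)\max\{B,|t_i|\}>(1-2\delta)|t_i|.
\]
If $b_k$ is an idle row, the middle expression is at least her floor $\varphi_{|b_k|}(|t_i|)$. Otherwise her cost strictly exceeds her floor. Thus the profile can be tight only if $b_i$ is a volunteer row and $b_k$ is an idle row.

\emph{Rule 3.} The uncommitted machine satisfies the inequality by \eqref{eq:offer}. The committed machine has positive cost and floor zero, so the profile is not tight.

\emph{Rule 4.} Both floors are zero, so a tight profile has makespan zero.
\end{proof}

\begin{claim}\label{cl:vol}
A tight profile consisting of a volunteer row and an idle row of larger total has makespan at most $(1+15\delta)\OPT(t)$.
\end{claim}
\begin{proof}
Let machine~$1$ be the volunteer. Put $B=|b_1|$, $D=|b_2|$, $W=|t_1|$ and $W'=|b_1\vee t_1|\geq\max\{B,W\}$. Tightness for machine~$1$ says that
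\[
(1-\delta B/D)\,W'=\varphi_D(W).
\]
The left side is positive, so $W>0$. The right side is at most $\delta D/4$, so $W<D/2$. By the definition of $\varphi_D$, the equality forces $W'=\max\{B,W\}$, and $B$ attains the infimum. Hence $W/\lambda\leq B\leq\lambda W$ by \eqref{eq:near}, and
\begin{equation}\label{eq:under}
\sum_j(t_{1j}-b_{1j})^+=W'-B\leq\delta W.
\end{equation}
Machine~$2$ has cost at least $\delta B$ and floor at most $\delta B$, so both equal $\delta B$. It follows that $t_2(Y)\geq(1-\theta)B$ for every large set $Y$, and that
\[
\M(b)\leq C_1+C_2\leq W+\delta B\leq(1+2\delta)W.
\]

Let $Y$ be the set of machine~$2$ in an optimal schedule. If $Y$ is large, then $\OPT(t)\geq(1-\theta)B\geq(1-10\delta)W$. If not, \eqref{eq:under} gives $t_1(Y)\leq\theta B+\delta W\leq11\delta W$, so machine~$1$ has load at least $(1-11\delta)W$ in that schedule. In both cases the ratio is at most $(1+2\delta)/(1-11\delta)$, which is at most $1+15\delta$ for $\delta\leq1/100$.
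\end{proof}

\begin{claim}\label{cl:exist2}
If $\OPT(t)>0$, a tight profile exists.
\end{claim}
\begin{proof}
Let $s$ be the true plan. If $s$ is balanced, then by \eqref{eq:cap}
\[
V_{s,r}(t_r)\leq(1+4\delta)T\leq(1-2\delta)(1+7\delta)T\leq(1-2\delta)|t_r|.
\]
So when each machine $r$ takes role $r$, her floor is $V_{s,r}(t_r)$, and the profile is tight by Claim~\ref{cl:agree}.

Otherwise we may assume that $|s_1|<(1+7\delta)T$. Put $W=|t_1|>0$. We have $W\leq\lambda^2|s_1|$ and $T=\OPT(s)\leq\OPT(t)/\lambda$. Therefore
\begin{equation}\label{eq:unbal}
(1-\theta)\lambda W<(1-9\delta)(1+\delta)^2(1+7\delta)\OPT(t)\leq\OPT(t),
\end{equation}
where the last step applies $1+z\leq e^z$ to each factor. Let machine~$2$ declare an idle row $b_2\geq t_2$ with total $D\geq4W/\delta$. Let $B$ attain the infimum in $\varphi_D(W)$, and let machine~$1$ declare the volunteer row $b_1=(B/W)\,t_1$. Rule~2 applies.

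The cost of machine~$1$ is $(1-\delta B/D)\max\{B,W\}$. This is the value of the infimum, which is below $W\leq\delta D/4$. So it equals her floor.

The cost of machine~$2$ is $\delta B$. Let $Y$ be large, so that $t_1(Y)\geq\theta W$. Consider the schedule that gives $Y$ to machine~$2$ and the rest to machine~$1$. The load of machine~$1$ is at most $(1-\theta)W<\OPT(t)$, so $t_2(Y)\geq\OPT(t)$. By \eqref{eq:near} and \eqref{eq:unbal}, this is at least $(1-\theta)B$. Thus $\kappa\,t_2(Y)\geq\delta B$ for every large $Y$, and the floor of machine~$2$ is $\delta B$ too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} for $n=2$]
If $\OPT(t)=0$, the truthful profile gives both machines cost zero and is a pure equilibrium. Otherwise Claims~\ref{cl:tight}, \ref{cl:rules2} and~\ref{cl:exist2} provide one.

By Claim~\ref{cl:tight}, every CCE is concentrated on the tight profiles described in Claim~\ref{cl:rules2}. In a tight agreement, the machine in role $r$ has cost equal to her floor, which is at most $V_{s,r}$ at her true times. Hence the equality case of Claim~\ref{cl:agree} applies, and the makespan is at most $(1+4\delta)\OPT(t)$. The remaining tight profiles have makespan zero or are covered by Claim~\ref{cl:vol}. Since $15\delta\leq\eps$, the theorem follows.
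\end{proof}

\end{document}
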